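# ON THE NUMBER OF ITERATIONS IN RETROSPECTIVE-APPROXIMATION ALGORITHMS: A THRESHOLD BETWEEN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) solves a Simulation-Optimization (SO) problem by working through sample-path problems of nondecreasing sample size. We determine, up to constants, the least worst-case work with which $K$ such iterations can achieve mean squared error $\varepsilon^2$, when the solver is arbitrary and the sample sizes may be chosen adaptively. The dimension $q$ is fixed, the sample paths are convex and Lipschitz, and the objective is strongly convex with a Lipschitz gradient. We show that (i) for $q\ge3$, the least work is of order $\varepsilon^{-2}$ times the $K$-fold iterated logarithm of $1/\varepsilon$, so that work of order $\varepsilon^{-2}$ requires $\log^*(1/\varepsilon)-O(1)$ iterations; (ii) for $q\le2$, two iterations achieve work of order $\varepsilon^{-2}$; and (iii) in every dimension, two sample-path functions achieve this work if the algorithm may return from the larger sample to the smaller one.

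## 1 INTRODUCTION AND PROBLEM STATEMENT

In fixed dimension, the minimizer of a smooth, strongly convex function can be located to within $\varepsilon$ using $O(\log(1/\varepsilon))$ exact function values. In the SO problem, these values must be estimated. Estimating each of them from one common sample of size $\varepsilon^{-2}$ costs of order $\varepsilon^{-2}\log(1/\varepsilon)$ simulation calls. RA removes the logarithm by doing most of the search on smaller samples. Our subject is how many samples it must pass through in order to do so.

Fix a dimension $q$ and constants $0<\mu<1<L$ and $B\ge5L\sqrt q$. Let $\mathfrak D=[-2,2]^q$. We study the following class $\mathcal P$ of SO problems.

**Given:** A simulation that returns $Y(x,\omega_i)$ for any $x\in\mathfrak D$, where $\omega_1,\omega_2,\ldots$ are independent and identically distributed (i.i.d.). Each $Y(\cdot,\omega)$ is convex and $B$-Lipschitz. The objective $G(x)=\mathrm E[Y(x,\omega)]$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and attains its minimum at $x^*\in[-1,1]^q$.

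**Find:** An estimator $X$ whose mean squared error (MSE), $\mathrm E\|X-x^*\|^2$, is at most $\varepsilon^2$.

By an *RA algorithm* we mean any algorithm, possibly randomized, with the following sampling structure. At the start of iteration $k$, it chooses a sample size $m_k\ge m_{k-1}$. With $M_k=m_1+\cdots+m_k$, it then evaluates the sample-path function

$$\overline y_k(x)=\frac1{m_k}\sum_{i=M_{k-1}+1}^{M_k}Y(x,\omega_i)$$

at one or more points, paying $m_k$ simulation calls for each. Every choice, including the output, may depend on $\varepsilon$ and on all earlier observations. We impose no solver and no termination criterion. The *work* $N$ is the total number of simulation calls.

Pasupathy (2006) assesses RA algorithms by "work × squared error." He suggests that, once the error tolerances are matched to the sample sizes, the sequence $\{m_k\}$ mainly decides the number of stopping points, that is, of iterations. The geometric growth mentioned there takes of order $\log(1/\varepsilon)$ iterations. This raises three questions.

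(i) How small can the work be when only $K$ iterations are allowed?

(ii) Can a better solver, or adaptive sample sizes, make up for a shortage of iterations?

(iii) Is anything lost by insisting that the sample sizes never decrease?

Let $W_K(\varepsilon)$ be the infimum of $\sup_{\mathcal P}\mathrm E[N]$ over RA algorithms that use at most $K$ iterations and have MSE at most $\varepsilon^2$ throughout $\mathcal P$. Define

$$\ell_1(t)=\max\{1,\log_2t\},\qquad \ell_{K+1}(t)=\ell_1(\ell_K(t)),\qquad \log^*t=\min\{K:\ell_K(t)=1\}.$$

We prove that, for all $K\ge1$ and $\varepsilon\le\varepsilon_0$,

$$W_K(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}\,\ell_K(1/\varepsilon)&\text{if } q\ge3\text{ or }K=1,\\[2pt] \varepsilon^{-2}&\text{if } q\le2\text{ and }K\ge2.\end{cases}\tag{1}$$

The implied constants, $\varepsilon_0$, and the positive constants $c,C$ below depend only on $q,\mu,L,B$. In particular, they do not depend on $K$.

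Section 3 gives the upper bound that holds in every dimension. Section 4 gives the lower bounds, which are our main result. Section 5 treats $q\le2$ and answers the third question affirmatively for $q\ge3$.

## 2 LITERATURE REVIEW

We review two lines of work: the choice of sample sizes, and the techniques related to our proofs.

### 2.1 Sample-Size Schedules

RA is due to Chen and Schmeiser (2001). Pasupathy (2010) extends his 2006 analysis by characterizing efficient sample-size and error-tolerance sequences in terms of the solver's convergence rate. Royset and Szechtman (2013) study the allocation of a budget when only one sample is used, and find a logarithmic loss for linearly convergent solvers. This corresponds to the case $K=1$ of our upper bound. Polak and Royset (2008) choose the number of stages, the sample sizes and the numbers of solver steps by optimizing a bound for a linearly convergent solver.

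Later analyses include Pasupathy et al. (2018), Pasupathy and Song (2020), and Newton et al. (2021). The last of these lists the infrequent construction of new sample-path functions among the advantages of RA. Suvorikova et al. (2026) compare constant and varying oracle accuracies for several zeroth-order methods.

These analyses of schedules start from a specified method or an assumed convergence rate. They do not rule out a solver that studies the objective while evaluations are cheap and uses what it has learned when they are expensive. We show that such a solver removes the loss when $q\le2$ and $K\ge2$, and cannot change its order when $q\ge3$. To our knowledge, both this threshold and the solver-independent lower bound for $K\ge2$ are new.

### 2.2 Lower Bounds and Surrogate Functions

Lower bounds of order $\log(1/\varepsilon)$ for exact oracles and $\varepsilon^{-2}$ for stochastic oracles are classical, as is the device of hiding a minimizer in nested cells (Nemirovski and Yudin 1983).

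Iterated-logarithm trade-offs are known for identifying the best arms of a bandit in few rounds (Agarwal et al. 2017). Duchi, Ruan, and Yun (2018) study rounds of adaptivity in stochastic convex optimization. In those models, the queries within a round are chosen together. Our algorithms are fully adaptive, and the restriction is on changes of sample.

In Section 5 we correct a small-sample function by a linear term computed from a large sample. This idea comes from distributed optimization and estimation; see Shamir, Srebro, and Zhang (2014) and Jordan, Lee, and Yang (2019).

## 3 CONDITIONS FOR GUARANTEED ACCURACY

All our upper bounds use one simple solver. Fix an integer $R\ge1+\sqrt{(Lq+16)/\mu}$. For a *mesh* $h\in\{1,1/2,1/4,\ldots\}$, let $\Lambda_h=h\mathbf Z^q\cap[-1,1]^q$.

The *mesh search* starts from $z=0$ and takes one step at each mesh in turn. The step at mesh $h$ replaces $z$ by a minimizer of a function $f$ over the candidates

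$$\{x\in\Lambda_h:\|x-z\|_\infty\le Rh\}.$$

A step takes at most $(2R+1)^q$ evaluations, and $f$ may change between steps. Call $h$ *bad* if the function used at that mesh satisfies

$$|f(x)-f(x^*)-G(x)+G(x^*)|>h^2$$

at some $x\in\Lambda_h$ with $\|x-x^*\|_\infty\le2Rh$. Lemma 1 says that the largest bad mesh controls the error.

**Lemma 1** *The mesh search has the following properties.*

*(a) If no mesh larger than $h$ is bad, then every candidate $x$ at mesh $h$ satisfies $\|x-x^*\|_\infty\le2Rh$.*

*(b) After the step at mesh $h$, we have $\|z-x^*\|_\infty\le3R\max\{h,h_{\rm bad}\}$, where $h_{\rm bad}$ is the largest bad mesh used, or $0$ if there is none.*

**Proof:** We claim that $\|z-x^*\|_\infty\le(R-1)h$ before the step at mesh $h$, provided no larger mesh is bad. This holds for $h=1$. Suppose it holds for $h$, and that $h$ is not bad. All candidates are within $2Rh$ of $x^*$ in the maximum norm, and one is within $h/2$. Since $\nabla G(x^*)=0$, the new point satisfies

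$$\tfrac\mu2\|z-x^*\|^2\le G(z)-G(x^*)\le(Lq/8+2)h^2 .$$

Thus $\|z-x^*\|\le(R-1)h/2$, which proves the claim and (a). The steps from mesh $h_{\rm bad}$ onward move $z$ by at most $2Rh_{\rm bad}$ in total, which gives (b). □

Suppose $f$ is a sample-path function of size $m$. The definition of a bad mesh involves a bounded number of nonrandom points, and at each of them $|Y(x,\omega)-Y(x^*,\omega)|\le Ch$. Hoeffding's inequality therefore gives

$$\Pr\{h\text{ is bad}\}\le Ce^{-cmh^2}.\tag{2}$$

For $a\ge2$, induction gives $\ell_K(at)\le a\ell_K(t)$. In proving upper bounds, we may therefore settle for MSE at most $C\varepsilon^2$ and restrict $\varepsilon$ to a fixed geometric sequence.

**Theorem 1** *For every $q\ge1$, $K\ge1$ and $\varepsilon\le\varepsilon_0$, we have $W_K(\varepsilon)\le C\varepsilon^{-2}\ell_K(1/\varepsilon)$.*

**Proof:** Let $\varepsilon=2^{-I}$. Put $d_0=0$ and $d_s=\lceil2\ell_{K+1-s}(1/\varepsilon)\rceil$ for $1\le s\le K$. This sequence is nondecreasing, and $d_K>I$.

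Run the mesh search through the meshes $2^i\varepsilon$, $i=I,\ldots,0$. For all $i$ in the block $d_s\le i<d_{s+1}$, use one sample-path function of size $\varepsilon^{-2}2^{-d_s}$. This is an RA algorithm with at most $K$ iterations. At mesh $h=2^i\varepsilon$ we have $mh^2\ge2^i$, so Lemma 1 and (2) bound the MSE by

$$C\varepsilon^2\Big(1+\sum_{i\ge0}4^ie^{-c2^i}\Big)\le C\varepsilon^2 .$$

The work is at most $C\varepsilon^{-2}\sum_s(d_{s+1}-d_s)2^{-d_s}$. The term with $s=0$ is at most $3\ell_K(1/\varepsilon)$. For $s\ge1$ we have $d_{s+1}\le3\cdot2^{d_s/2}$, and nonempty blocks have distinct values of $d_s$. The remaining terms thus sum to at most $3\sum_{d\ge1}2^{-d/2}$. □

## 4 CHOOSING THE NUMBER OF ITERATIONS

The algorithm in Theorem 1 carries a single point from one iteration to the next. Theorem 2 asserts that, in three or more dimensions, remembering everything improves the worst-case work by at most a constant factor.

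**Theorem 2** *Assume that*

*(i) an RA algorithm uses at most $K$ iterations; and*

*(ii) its MSE is at most $\varepsilon^2$ throughout $\mathcal P$, where $\varepsilon\le\varepsilon_0$.*

*Then*

*(a) $\sup_{\mathcal P}\mathrm E[N]\ge c\varepsilon^{-2}$;*

*(b) if $q\ge3$ or $K=1$, then $\sup_{\mathcal P}\mathrm E[N]\ge c\varepsilon^{-2}\ell_K(1/\varepsilon)$.*

We use problems whose minimizer solves $\nabla F(x)=\theta$. The vector $\theta$ can be learned only by sampling. The function $F$ is observed without noise, but inverting $\nabla F$ takes a constant number of evaluations per scale on average. An algorithm may try to do the inversion in advance for all plausible $\theta$. When $q\ge3$, there are too many of them.

### 4.1 A Family of Problems

Fix a $C^\infty$ function $\psi$ with compact support in $(-1,1)^q$ and with $\psi(u)=u_1$ on $[-1/2,1/2]^q$. Choose $\delta\le1/4$, the reciprocal of an integer, so that $\delta\|\nabla^2\psi\|\le\min\{1-\mu,L-1\}$ everywhere. For a positive integer $g$, set

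$$\mathcal A=(\delta/g)\{0,\ldots,g-1\}^q,\qquad \nu=|\mathcal A|=g^q,\qquad \rho=\frac{\delta}{3g},\qquad b=\rho^{-2}.$$

Note that $b$ is an integer proportional to $g^2$. Fix $g$ large enough that

$$\nu\ge64e^{q/3},\qquad\text{and, if }q\ge3,\quad \nu\ge b^{5/4}.\tag{3}$$

The second inequality is our only use of the assumption $q\ge3$.

Let $J$ be the largest integer with $\delta\rho^J\ge8\varepsilon$. For $i\ge0$, put

$$h_i=\rho^{J-i},\qquad t_i=h_i^{-2}=b^{J-i},\qquad n=t_0 .$$

Then $n\asymp\varepsilon^{-2}$.

We build a tree of closed cubes with levels $J,J-1,\ldots,0$. A cube $v$ of level $i$ has center $c_v$ and half-width $h_v=h_i$. The root is $[-1,1]^q$. A cube of level $i\ge1$ has $2\nu$ children, labeled by $(w,\alpha)\in\mathcal A\times\{-1,1\}$ and centered at

$$c_v+h_i(w+\alpha\delta e_1),$$

where $e_1$ is the first unit vector. The children are disjoint, and they lie in the interior of the cube with center $c_v$ and half-width $h_i/2$.

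Give the cubes independent uniform signs $\sigma_v\in\{-1,1\}$, and define

$$F(x)=\tfrac12\|x\|^2-\delta\sum_v\sigma_vh_v^2\,\psi\Big(\frac{x-c_v}{h_v}\Big).$$

The term of $v$ vanishes outside $v$ and is affine near every descendant of $v$. At any point, therefore, at most one term of the sum has a nonzero Hessian. Hence the eigenvalues of $\nabla^2F$ lie in $[\mu,L]$.

Independently of the signs, draw i.i.d. uniform *digits* $w_1,\ldots,w_J\in\mathcal A$, and let

$$\theta=\sum_{i=1}^Jh_iw_i\in[0,1/2]^q .$$

Each $\omega\in\{-1,1\}^q$ has independent coordinates with mean vector $\theta$, and

$$Y(x,\omega)=F(x)-\langle\omega,x\rangle .$$

Let $v_J$ be the root, and let $v_{i-1}$ be the child of $v_i$ labeled $(w_i,\sigma_{v_i})$. The minimizer of $G$ is

$$x^*=c_{v_0}+\delta h_0\sigma_{v_0}e_1=\theta+\delta e_1\sum_{i=0}^Jh_i\sigma_{v_i}.\tag{4}$$

Indeed, near this point the terms of $v_0,\ldots,v_J$ are affine and all others vanish, so $\nabla F(x^*)=\theta$. On $\mathfrak D$ we have $\|\nabla Y\|\le L\|x-x^*\|+\|\omega-\theta\|\le5L\sqrt q$. Every choice of signs and digits thus gives a problem in $\mathcal P$.

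For the rest of this section, probabilities include the random choice of problem. We may assume that the algorithm stops with probability one, since its expected work is otherwise infinite. We use only the following property of the observations.

**(O)** The result of an evaluation at $x$ in iteration $k$ is determined by $\omega_1,\ldots,\omega_{M_k}$ and the signs of the cubes containing $x$.

### 4.2 Two Limits on Progress

Number the evaluations consecutively across iterations. Let $\tau_i$ be the number of the first evaluation in $v_i$, or $\infty$ if there is none, so that $\tau_J\le\cdots\le\tau_0$. Lemma 2 says that the algorithm must reach $v_0$ and cannot descend to it quickly.

**Lemma 2** *Under assumption (ii) of Theorem 2,*

*(a) $\Pr\{X\notin v_0\}\le1/64$ and $\Pr\{\tau_0=\infty\}\le1/32$;*

*(b) $\Pr\{\tau_0<\infty,\ \tau_0-\tau_i<i/4\}\le e^{-i/8}$ for $1\le i\le J$.*

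**Proof:** Markov's inequality gives $\Pr\{\|X-x^*\|\ge\delta h_0\}\le1/64$. Outside this event, (4) shows that $X\in v_0$.

Now condition on the digits, the sequence $\{\omega_i\}$ and the algorithm's internal randomness. The signs remain independent and uniform. By (O), the signs of a cube and its descendants have no influence on the run before the first evaluation in that cube.

Flipping $\sigma_{v_0}$ preserves the distribution of the signs. When $\tau_0=\infty$, it leaves the run unchanged and moves $x^*$ by $2\delta h_0$. At least one of the two paired problems then has error at least $\delta h_0$. Hence $\Pr\{\tau_0=\infty\}\le2/64$, which proves (a).

For (b), let $v$ be a cube of positive level. Put $\chi_v=\alpha$ if the first evaluation in $v$ lies in a child labeled $(w,\alpha)$ for some $w$. Put $\chi_v=1$ in all other cases, including when $v$ is never entered. Then $\chi_v$ does not depend on the signs of $v$ or its descendants. Let $\beta_l$ be the indicator of $\sigma_{v_l}\ne\chi_{v_l}$.

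Fix a cube $v$ of level $l$. The event $\{v_l=v\}$ does not depend on $\sigma_v$. On that event, neither do $\chi_v$ and $\beta_{l+1},\ldots,\beta_J$. Summing over $v$ shows that $\beta_l$ is a fair bit given $\beta_{l+1},\ldots,\beta_J$. The $\beta_l$ are therefore independent fair bits.

If $\beta_l=1$ and $\tau_l<\infty$, the first evaluation in $v_l$ misses $v_{l-1}$. So $\tau_0<\infty$ implies $\tau_0-\tau_i\ge\beta_1+\cdots+\beta_i$, and Hoeffding's inequality gives (b). □

Say that iteration $k$, and each of its evaluations, has *class* $j\in\{1,\ldots,J\}$ if $t_{j+1}<M_k\le t_j$. It has class $0$ if $M_k>t_1$. Classes never increase during a run. Lemma 3 says that an evaluation of class $j$ can do little better than guess the digits $w_1,\ldots,w_j$.

**Lemma 3** *Let $0\le i<j\le J$, and let $T$ be a positive integer. Then*

*(a) the probability that one of the first $T$ evaluations of class $j$ lies in $v_i$ is at most $(e^{q/3}\,T\,\nu^{i-j})^{1/2}$;*

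*(b) the probability that $X\in v_0$ and the last iteration has positive class is at most $1/8$.*

**Proof:** The event $E$ in (a) is determined by the signs, the digits, the internal randomness and $\omega_1,\ldots,\omega_{t_j}$. Let $P$ be their joint law. Let $Q$ be the law obtained by drawing the $\omega$'s with mean $\theta'=\sum_{l>j}h_lw_l$ in place of $\theta$.

Under $Q$, the evaluations of class $j$ are independent of $w_1,\ldots,w_j$. A point lies in at most one cube of level $i$. That cube can equal $v_i$ for at most one value of $(w_{i+1},\ldots,w_j)$. Thus $Q(E)\le T\nu^{i-j}$.

For two laws on $\{-1,1\}$ with means $u$ and $u'$, the likelihood ratio has second moment $1+(u-u')^2/(1-u'^2)$ under the second law. Each coordinate of $\theta-\theta'$ lies in $[0,h_j/2]$, and each coordinate of $\theta'$ lies in $[0,1/2]$. Therefore

$$\mathrm E_Q\big[(dP/dQ)^2\big]\le(1+h_j^2/3)^{qt_j}\le e^{q/3}.$$

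The Cauchy–Schwarz inequality gives (a).

For (b), apply the same argument to the single point $X$, with $i=0$ and $j=1$, and use (3). □

### 4.3 Proof of Theorem 2

By Lemmas 2(a) and 3(b), the event

$$E_0=\{\tau_0<\infty\text{ and the last iteration has class }0\}$$

has probability at least $1-\frac1{32}-\frac1{64}-\frac18>\frac34$. On $E_0$ we have $N>t_1=n/b$. This proves (a).

For (b), let $A$ be a positive integer and define

$$a_0=1,\qquad a_{s+1}=100A\,b^{a_s}.$$

We first show that there is a constant $A_0\ge1$ such that

$$A\ge A_0\ \text{ and }\ a_K\le J\qquad\text{imply}\qquad\Pr\{N>An\}\ge\tfrac12.\tag{5}$$

*Step 1: Two likely events.* Let $E_1$ be the event that none of the events in Lemma 2(b) occurs for $a_1/10\le i\le J$.

When $q\ge3$, let $E_2$ be the event that, for every $j$ with $a_1\le j\le J$, the first $2jb^{j+1}$ evaluations of class $j$ all miss $v_{\lfloor j/10\rfloor}$. By Lemma 3(a) and (3), this fails for a given $j$ with probability at most

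$$\big(2e^{q/3}j\,b^{j+1}\,b^{-9j/8}\big)^{1/2}\le C\sqrt j\,b^{-j/16}.$$

When $q\le2$, so that $K=1$, let $E_2$ be the whole sample space.

Both series of failure probabilities converge, and $a_1=100Ab$. We can therefore choose $A_0$ so that $E_0\cap E_1\cap E_2$ has probability at least $1/2$ whenever $A\ge A_0$. Consider a run in this intersection, and suppose that $N\le An$. We derive a contradiction.

*Step 2: A gap in the sample sizes.* Consider the $K$ *windows* $[a_s,a_{s+1})$, $0\le s<K$. At most $K-1$ iterations have positive class, so some window contains the class of no iteration. Let $s$ be the largest index of such a window.

Call an iteration *early* if its class is at least $a_{s+1}$, and *late* if its class is less than $a_s$. The first late iteration has $M_k>t_{a_s}$ and $M_{k-1}\le t_{a_{s+1}}\le t_{a_s}/2$. Sample sizes do not decrease, so

$$\text{every late evaluation costs at least }\tfrac12nb^{-a_s}.\tag{6}$$

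*Step 3: Early evaluations make little progress.* Put $i=a_{s+1}/10$. We claim that no early evaluation lies in $v_i$. If $K=1$, there are no early evaluations, so assume $q\ge3$.

Fix $j$ with $a_{s+1}\le j\le J$. Each of the $K-1-s$ windows of index greater than $s$ contains the class of an early iteration. At most two of these windows meet $\{j,j+1\}$. Since there are at most $K-1$ early iterations, at most $s+2$ iterations have class $j$ or $j+1$. An iteration $k$ of class $j$ consequently satisfies

$$t_{j+1}<M_k\le t_{j+2}+(s+2)m_k,$$

so that $m_k\ge t_{j+1}/(2s+4)$. Because $N\le An$, the number of evaluations of class $j$ is at most

$$2(s+2)A\,b^{j+1}\le2j\,b^{j+1}.$$

Here we used $(s+2)A\le a_{s+1}\le j$. By $E_2$, all these evaluations miss $v_{\lfloor j/10\rfloor}$, which contains $v_i$. The claim follows.

*Step 4: The remaining descent is too expensive.* By Step 3, the evaluations numbered $\tau_i,\ldots,\tau_0$ are all late. By $E_0$ and $E_1$, there are at least $i/4=a_{s+1}/40$ of them. Then (6) gives

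$$N\ge\frac{a_{s+1}}{80}\,nb^{-a_s}=\frac54An,$$

a contradiction. This proves (5).

*Step 5: The choice of $A$.* Put $\gamma=1/(4\log_2b)$ and $\lambda_s=\ell_{K+1-s}(1/\varepsilon)$ for $1\le s\le K$. Since $J\sim2\log_2(1/\varepsilon)/\log_2b$, we have $J\ge\gamma\lambda_K$ for $\varepsilon\le\varepsilon_0$. Take

$$A=\lfloor\gamma\lambda_1/(100b)\rfloor .$$

If $A<A_0$, then $\lambda_1$ is bounded by a constant, and (b) follows from (a).

Otherwise $\lambda_1>1$, so $\lambda_{s+1}=2^{\lambda_s}$ for $s<K$. We have $a_1\le\gamma\lambda_1$. If $a_s\le\gamma\lambda_s$, then

$$a_{s+1}\le\gamma\lambda_1\,2^{\lambda_s/4}\le\gamma\lambda_s\,2^{\lambda_s/4}\le\gamma\,2^{\lambda_s}=\gamma\lambda_{s+1}.$$

Hence $a_K\le J$, and (5) gives $\mathrm E[N]\ge An/2\ge c\varepsilon^{-2}\ell_K(1/\varepsilon)$. This expectation is an average over problems in $\mathcal P$, so the bound holds for one of them. □

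The proof uses the observations only through (O). Theorem 2 therefore remains true if each evaluation also returns all derivatives of every replication, or if the samples are nested. The hard sample paths are infinitely differentiable and strongly convex, and their noise is linear in $x$. The ratio $L/\mu$ may be any fixed number greater than one.

Theorems 1 and 2 together determine the number of stopping points needed to keep work × squared error bounded.

**Corollary 1** *Let $q\ge3$, and fix a sufficiently large constant $C_0$. As $\varepsilon\to0$, the least $K$ with $W_K(\varepsilon)\le C_0\varepsilon^{-2}$ is $\log^*(1/\varepsilon)-O(1)$.*

**Proof:** By Theorem 1, $K=\log^*(1/\varepsilon)$ suffices. By Theorem 2, any sufficient $K$ has $\ell_K(1/\varepsilon)\le C_0/c$. Hence $\log^*(1/\varepsilon)\le K+\log^*(C_0/c)$. □

## 5 A TWO-ITERATION RA ALGORITHM FOR ONE AND TWO DIMENSIONS

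We now show that Theorem 2(b) needs both the restriction on dimension and the restriction to nondecreasing sample sizes.

### 5.1 Overview

A sample of size $m$ locates $x^*$ to within about $\eta=m^{-1/2}$. Tabulating its sample-path function over that region at spacing $\varepsilon$ costs about

$$m(\eta/\varepsilon)^q=\varepsilon^{-2}(\eta/\varepsilon)^{q-2}\tag{7}$$

simulation calls. For $\eta\gg\varepsilon$, this is $O(\varepsilon^{-2})$ exactly when $q\le2$.

Convexity makes the error of the tabulated function nearly affine near $x^*$. The second iteration therefore only has to measure one slope. Because $x^*$ may lie several multiples of $\eta$ away, we extend the table outward at increasing spacings.

For the slope we use the forward difference

$$\Delta f(x)=\varepsilon^{-1}\big(f(x+\varepsilon e_l)-f(x)\big)_{l=1}^q .$$

### 5.2 Procedure Listing

**Given:** $\varepsilon=2^{-5I}$ for a positive integer $I$. Set $m_1=\varepsilon^{-8/5}$, $m_2=\varepsilon^{-2}$, $r=\varepsilon^{2/5}$ and $\eta=\varepsilon^{4/5}$.

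**Find:** An estimator $X$ with MSE at most $C\varepsilon^2$.

1. Run the mesh search on $\overline y_1$ down to mesh $\eta$. Let $U$ be the point reached after the step at mesh $r$, and let $V$ be the final point. Compute $\Delta\overline y_1(U)$.
2. For each mesh $h=1,1/2,\ldots,\varepsilon$, evaluate and store $\overline y_1$ on
$$\{x\in\Lambda_h:\|x-V\|_\infty\le\eta\sqrt{h/\varepsilon}+2Rh\}.$$
3. Begin the second iteration, and compute $\Delta\overline y_2(U)$. Define
$$f(x)=\overline y_1(x)+\langle\Delta\overline y_2(U)-\Delta\overline y_1(U),\,x\rangle .$$
4. Run a new mesh search on $f$, using the stored values. Stop after mesh $\varepsilon$, or before any step that needs a value not stored. Return the current point as $X$.

The *returning version* omits Step 2. In Step 4 it evaluates $\overline y_1$ as needed, at $m_1$ calls per point, and continues to mesh $\varepsilon$. It is not an RA algorithm, because its sample size decreases once.

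### 5.3 Work and Error

Theorem 3 shows that both versions attain the canonical rate, and completes the proof of (1).

**Theorem 3** *For every problem in $\mathcal P$,*

*(a) if $q\le2$, the listed two-iteration RA algorithm has MSE at most $C\varepsilon^2$ and work at most $C\varepsilon^{-2}$;*

*(b) for every $q$, the returning version has MSE at most $C\varepsilon^2$ and work $(q+1+o(1))\varepsilon^{-2}$.*

**Proof:** Step 3 costs $(q+1)\varepsilon^{-2}$ calls. A mesh search that evaluates $\overline y_1$ costs $O(m_1\log(1/\varepsilon))=o(\varepsilon^{-2})$. The number of points in Step 2 is at most

$$C\sum_h\Big[\big(\eta/\sqrt{h\varepsilon}\big)^q+1\Big]\le C(\eta/\varepsilon)^q+C\log(1/\varepsilon).$$

With (7), this proves both work bounds. We bound the error in four parts.

*The nonlinear part of a sample path.* Choose a measurable subgradient $\xi(\omega)$ of $Y(\cdot,\omega)$ at $x^*$. Its mean is a subgradient of $G$ at $x^*$, and so equals zero. Put

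$$Z(x)=Y(x,\omega)-Y(x^*,\omega)-\langle\xi(\omega),x-x^*\rangle .$$

This function is convex, nonnegative and $2B$-Lipschitz, and $\mathrm EZ(x)=G(x)-G(x^*)$.

Let $\Gamma_t$ be the Lipschitz constant of $Z$ on $\{x\in\mathfrak D:\|x-x^*\|_\infty\le t\}$. If $t\le1/2$ and $p\neq0$ is a subgradient of $Z$ at a point $x$ of this cube, then $Z(x+tp/\|p\|)\ge t\|p\|$. So $t\Gamma_t$ is at most the maximum of $Z$ on the concentric cube of half-width $2t$. That maximum is at most the sum of the values at the vertices, which has mean at most $Ct^2$. Since also $\Gamma_t\le2B$,

$$\mathrm E\,\Gamma_t^2\le Ct\qquad\text{for all }t>0.\tag{8}$$

Let $H$ be the average of $Z-\mathrm EZ$ over the first sample. Direct substitution gives

$$f(x)-f(x^*)-G(x)+G(x^*)=H(x)+\langle S,x-x^*\rangle,\tag{9}$$

where $S=\Delta(\overline y_2-G)(U)-\Delta H(U)$.

*The slope error.* The second sample is independent of $U$, so the first term of $S$ has mean square at most $qB^2\varepsilon^2$. By Lemma 1 and (2), outside an event of probability at most $Ce^{-cm_1r^2}\le C\varepsilon^2$, the point $U$ belongs to

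$$\{x\in\Lambda_r:\|x-x^*\|_\infty\le3Rr\}.$$

This is a nonrandom set of bounded size. At each of its points, (8) gives $\mathrm E\|\Delta H(x)\|^2\le Cr/m_1=C\varepsilon^2$. Since $\Delta H$ is uniformly bounded, we obtain $\mathrm E\|S\|^2\le C\varepsilon^2$.

*Bad meshes.* Let $p_h$ be the probability that $|H(x)|>h^2/2$ at some $x\in\Lambda_h$ with $\|x-x^*\|_\infty\le2Rh$. At such points $|Z(x)|\le Ch$, and $\mathrm E[Z(x)^2]\le Ch^3$ by (8). The inequalities of Hoeffding and Chebyshev give

$$p_h\le C\min\{e^{-cm_1h^2},\ 1/(m_1h)\}.$$

By (9), a mesh $h$ can be bad for $f$ only if this event occurs or $h\le C\|S\|$. The largest bad mesh in $[\varepsilon,1]$ therefore satisfies

$$\mathrm E[h_{\rm bad}^2]\le C\,\mathrm E\|S\|^2+\sum_hh^2p_h\le C\big(\varepsilon^2+r/m_1+e^{-cm_1r^2}\big)\le C\varepsilon^2,$$

where we split the sum at $h=r$. Lemma 1(b) now proves (b).

*Leaving the table.* Suppose Step 4 stops before mesh $h$ because a value is missing. Then $h<1$, since all of $\Lambda_1$ is stored. If some larger mesh is bad, then $2h\le h_{\rm bad}$. Otherwise, Lemma 1(a) and the definition of the table imply $\|V-x^*\|_\infty>\eta\sqrt{h/\varepsilon}$. In all cases, Lemma 1(b) gives

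$$\|X-x^*\|_\infty\le3R\max\big\{\varepsilon,\ h_{\rm bad},\ 2\varepsilon\,\|V-x^*\|_\infty^2/\eta^2\big\}.$$

Finally, Lemma 1(b), (2) and $m_1\eta^2=1$ yield

$$\mathrm E\|V-x^*\|_\infty^4\le C\eta^4+C\sum_{h\ge\eta}h^4e^{-cm_1h^2}\le C\eta^4 .$$

Hence the MSE is at most $C\varepsilon^2$, which proves (a). □

## 6 CONCLUDING REMARKS AND FUTURE RESEARCH

On the class $\mathcal P$, the number of RA iterations can be cut from order $\log(1/\varepsilon)$ to $\log^*(1/\varepsilon)$ while keeping the work of order $\varepsilon^{-2}$. In three or more dimensions, no solver and no adaptive choice of sample sizes can save more than a constant number of further iterations. In one or two dimensions, two iterations are enough. The obstruction in higher dimensions comes from the rule that sample sizes never decrease, since a single return to the smaller sample removes it.

These are worst-case statements for a target accuracy known in advance, and the hard problems depend on that accuracy. We close with three questions that they leave open.

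(i) The constants in our upper bounds grow at least exponentially with $q$. The joint dependence of the least work on $K$, $q$ and $L/\mu$ remains to be determined.

(ii) The class $\mathcal P$ places no bound on third derivatives, and those of the hard problems grow as $\varepsilon\to0$. It would be useful to know how (1) changes under a prescribed modulus of continuity for the Hessian.

(iii) Our algorithms control the MSE, but do not certify that each iterate is near a sample-path minimizer, as the termination criterion of Pasupathy (2006) requires. Theorem 2 applies to certifying algorithms as well. We have not determined whether two certified iterations can attain the canonical rate when $q=2$.
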